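\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}

\begin{document}

\title[Global minimization of delamination energies]{Global minimization of delamination energies: a polynomial algorithm and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The energy of an elastic body bonded by an adhesive with a non-monotone law is nonsmooth and nonconvex, and the methods in use certify only critical points. We ask when its global minimum can be computed efficiently. For a fixed specimen whose contact zone lies inside a flat face, the answer is governed by the symbol $N$ of the half-space stiffness. In dimension two, and in dimension three when the level curves of $N$ have positive curvature, we find an $\epsilon$-global minimizer in time polynomial in $1/\epsilon$, for an arbitrary adhesive law. This includes all isotropic materials. The reason is that the energy differs from a submodular function by a concave quadratic of fixed finite rank. When $N$ is not convex, as happens for certain orthotropic materials, the same problem is NP-hard. For plane finite element models with corners and measurable coefficients we give a quasi-polynomial algorithm.
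\end{abstract}

\maketitle

\section{Introduction}
We study the cost of finding a global minimizer of the energy of an elastic body which is glued to a support, or to its mirror image, along a contact boundary $\Gamma_c$. The displacement $u$ solves
\begin{equation}\label{program}
\begin{array}{ll}
\mbox{minimize} & \Pi(u)=\frac12a(u,u)-\langle g,u\rangle+\displaystyle\int_{\Gamma_c}j(s,u_d(s))\,ds\\[2mm]
\mbox{subject to} & u_d\ge0\mbox{ on }\Gamma_c,
\end{array}
\end{equation}
where $a$ is the form of linear elasticity, $g$ the load, and $u_d$ the opening of the joint. The super-potential $j(s,\cdot)$ of the adhesive is typically a minimum of several convex functions, one for each tooth of a sawtooth law.

Dao, Gwinner, Noll and Ovcharova \cite{dgno} gave a bundle method for the discretized problem whose accumulation points are all critical. They also pointed out that (\ref{program}) contains a minimization over all measurable selections $s\mapsto\sigma(s)$ of the active tooth, and suggested that this might make the problem intrinsically combinatorial \cite[Section 2]{dgno}. With $p$ contact nodes the number of selections is exponential in $p$. The distinction between critical and optimal matters even in small examples: in \cite[Table 5]{dgno} two methods return different energies for the same load.

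To our knowledge this question has remained open. Bundle methods \cite{dgno,hmp,mmlv} and regularization \cite{og} aim at critical points, and alternating minimization \cite{pmr} is also a local method. Uniqueness and error estimates are obtained under smallness conditions, see \cite{han,ob}, which downward jumps in the law violate. The general approximation scheme of Vavasis \cite{vavasis} for nonconvex quadratic programs is exponential in the number of concave directions, and here every contact node supplies one.

We show that the answer depends on the elastic material. Fix a specimen whose contact zone lies inside a flat face, and let the adhesive law be the input. Let $N(\xi)$ be the normal stiffness of the elastic half-space at wave vector $\xi$.
\begin{itemize}
\item In dimension two, and in dimension three if the curve $\{N=1\}$ has positive curvature, an $\epsilon$-global minimizer is found in time polynomial in $1/\epsilon$ (Theorem \ref{main}). The law may have any number of teeth and may depend measurably on $s$. Under quadratic growth at the minimizer, $O(\log(1/\epsilon))$ minimum cuts suffice.
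\item In dimension three, if $N$ is not convex, the problem is NP-hard for this one specimen and a fixed load, already for laws with two teeth (Theorem \ref{hard}). There are orthotropic materials of this kind.
\end{itemize}
Only convex symbols with a point of zero curvature are left undecided. The cantilever beam of \cite{dgno} has a contact zone which runs into corners, so Theorem \ref{main} does not apply to it. For such plane problems, with merely measurable coefficients, we minimize the finite element energy of \cite{dgno} in quasi-polynomial time (Theorem \ref{plane}).

Elasticity has no maximum principle, so its energy is not submodular. Our main observation is that on the contact plane this defect can be removed by attaching \emph{finitely many} springs to coarse averages of the opening, their number being independent of the law and of the accuracy. For given anchors of the springs the problem is a minimum cut, and only the anchors have to be searched. The tools combined with this observation are known. Submodular minimization and its reduction to cuts go back to \cite{topkis,picard,ishikawa}, see also \cite{bach}. Searching a few concave directions is the idea of \cite{vavasis}. For the reduction of frictionless contact to a scalar nonlocal operator see \cite{willis,rs}.

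Section \ref{laws} fixes the setting, and Section \ref{reduced} proves the finite rank property. The algorithm is built in Section \ref{elements} and analyzed in Section \ref{mainresult}. Section \ref{practical} concerns the precision of its data. Section \ref{anisotropic} proves hardness, and Section \ref{benchmark} treats the plane benchmark.

\section{Laws and specimens}\label{laws}
Let $d\in\{2,3\}$ and $n=d-1$. The body is a bounded Lipschitz domain $\Omega\subset\R^d$, clamped on a part $\Gamma_u$ of its boundary of positive measure. Put
\[
V=\{u\in H^1(\Omega;\R^d):u=0\mbox{ on }\Gamma_u\},\qquad a(u,v)=\int_\Omega\mathbf C\varepsilon(u):\varepsilon(v)\,dx,
\]
where $\varepsilon(u)$ is the symmetric gradient and the tensor $\mathbf C$ is symmetric, bounded, measurable and uniformly positive definite. By Korn's inequality $a$ is coercive on $V$. The load is $g\in V^*$, and $\Gamma_c\subset\partial\Omega\cap\{x_d=0\}$. Constants $c,C>0$ depend only on the specimen and the load, unless stated otherwise.

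\begin{definition}\label{deflaw}
A law with bound $L\ge1$ is a function $j:\Gamma_c\times[0,\infty)\to\R$, measurable in $s$, with
\[
j(s,0)=0,\qquad j(s,t)\ge-L(1+t),\qquad|j(s,t)-j(s,t')|\le L(1+t+t')|t-t'|.
\]
\end{definition}

Minima of convex quadratics with bounded coefficients are laws, once their value at $0$ is subtracted. For every law, (\ref{program}) has a minimizer by the direct method.

\begin{definition}
We call $\Gamma_c$ an interior patch if it is a closed $n$-dimensional cube with a neighborhood $O\subset\R^d$ such that $\Omega\cap O=\{x_d>0\}\cap O$, $O\cap\Gamma_u=\emptyset$, $\mathbf C$ is constant on $\Omega\cap O$, and $g$ vanishes on functions supported in $O$.
\end{definition}

Bounded normal loads on $\Gamma_c$ can be included in $j$. Up to Section \ref{anisotropic} we assume that $\Gamma_c$ is an interior patch. We choose coordinates with $\Gamma_c=[-\frac14,\frac14]^n$, and regard $\Gamma_c$, together with a small neighborhood, as part of the torus $\T=\R^n/\mathbb Z^n$.

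For $y\in H^{1/2}(\Gamma_c)$ let $u[y]$ minimize $\frac12a(u,u)-\langle g,u\rangle$ subject to $u_d=y$ on $\Gamma_c$. This is a linear elastic problem. An \emph{$\epsilon$-solution} is a continuous piecewise multilinear function $y\ge0$, given by its values on a grid, for which $\Pi(u[y])$ exceeds the minimum in (\ref{program}) by at most $\epsilon$.

With the value of $\mathbf C$ in $O$, define for $\xi\in\R^n\setminus\{0\}$
\begin{equation}\label{symbol}
N(\xi)=\min\Big\{\int_0^\infty\mathbf C\varepsilon_\xi(U):\overline{\varepsilon_\xi(U)}\,dx_d:\ U\in H^1((0,\infty);\mathbb C^d),\ U_d(0)=1\Big\},
\end{equation}
where $\varepsilon_\xi(U)e^{i\xi\cdot s}$ is the strain of $U(x_d)e^{i\xi\cdot s}$. The form in (\ref{symbol}) is coercive by Korn's inequality and polynomial in $\xi$. Hence $N$ is positive and smooth. It is also even and homogeneous of degree one. Put $N(0)=0$. We have
\begin{equation}\label{levy}
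N(\xi)=\int_{\R^n}(1-\cos\xi\cdot x)\,J(x)\,dx
\end{equation}
with an even kernel $J$, homogeneous of degree $-n-1$. For $n=1$ it is $J(x)=N(1)/(\pi x^2)$. For $n=2$, writing functions on the unit circle in terms of the angle, it is given by
\[
2\pi J(\theta+\pi/2)=N(\theta)+N''(\theta).
\]
Indeed, the right side of (\ref{levy}) equals $\frac\pi2\int_{S^1}|\xi\cdot\omega|J(\omega)\,d\omega$, and $1+\partial_\theta^2$ is injective on $\pi$-periodic functions and maps $|\cos\theta|$ to $2\delta_{\pi/2}+2\delta_{-\pi/2}$.

\begin{definition}
The material is cooperative if $J>0$, and frustrated if $J$ takes a negative value.
\end{definition}

For $d=2$ every material is cooperative. For $d=3$, cooperative means that $\{N=1\}$ has positive curvature, and frustrated means that $N$ is not convex. If $\mathbf C$ is isotropic, or transversely isotropic about the normal, then $N$ is a multiple of $|\xi|$. These materials and all nearby ones are cooperative.

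\section{The reduced energy}\label{reduced}
Let $\Lambda$ be the Fourier multiplier on $\T$ with symbol $N(2\pi k)$. We use the same letter for a symmetric operator, its bilinear form and its kernel, and write $\|\cdot\|$ for the norm of $L^2(\T)$. If $J_\T$ is the periodization of $J$, then by (\ref{levy})
\begin{equation}\label{jump}
\Lambda(w,w)=\frac12\iint_{\T\times\T}J_\T(x-x')(w(x)-w(x'))^2\,dx\,dx'.
\end{equation}
Let $u^0\in V$ solve $a(u^0,\cdot)=g$. By regularity for the traction problem at a flat boundary \cite[Chapter 4]{mclean}, $u^0$ is smooth near $\Gamma_c$. Let $w^0$ be any smooth function on $\T$ which equals $u_d^0$ on $\Gamma_c$.

\begin{lemma}\label{reduction}
There is a smooth symmetric kernel $T$ on $\T\times\T$ such that $S=\Lambda+T$ is coercive on $H^{1/2}(\T)$ and, for every $y\in H^{1/2}(\Gamma_c)$,
\begin{equation}\label{same}
\min\{a(u,u):u_d=y\mbox{ on }\Gamma_c\}=\min\{S(w,w):w=y\mbox{ on }\Gamma_c\}.
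\end{equation}
\end{lemma}

\begin{proof}
We use the following fact twice. A symmetric operator which maps one fixed $H^s(\T)$ continuously into every $H^m(\T)$ maps $H^{-m}$ into $H^m$ for every $m$, by duality and interpolation. It therefore has a smooth kernel.

1) Take a smooth cutoff $\zeta$ supported in $O\cap\{x_d=0\}$ and equal to $1$ near $\Gamma_c$. For $p\in H^{-1/2}$ supported in $\operatorname{supp}\zeta$, let $u^p\in V$ solve $a(u^p,v)=\langle p,v_d\rangle$ for all $v\in V$. The compliance $G(p,q)=\langle q,u^p_d\rangle$ is symmetric and positive definite. Let $\Lambda_1$ be $\Lambda$ with the symbol at $k=0$ changed to $1$. By (\ref{symbol}), the decaying periodic half-space displacement $U^p$ under the normal load $p-\int p$ has normal trace $\Lambda_1^{-1}p-\int p$. Near $\operatorname{supp}\zeta$ the difference $u^p-U^p$ solves the homogeneous equations with constant traction. It is thus smooth up to the boundary, with bounds in terms of $\|p\|_{H^{-1/2}}$. Consequently $H=\zeta(G-\Lambda_1^{-1})\zeta$ has a smooth kernel, and $\Lambda_1^{-1}+H$ agrees with $G$ on distributions supported in $\Gamma_c$.

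2) Choose a smooth $\zeta_1$ on $\T$ whose zero set is exactly $\Gamma_c$, and put $B=\zeta_1e^{\Delta}\zeta_1$. This form is nonnegative, has a smooth kernel, and vanishes exactly on the distributions supported in $\Gamma_c$. We claim that $\widetilde G=\Lambda_1^{-1}+H+bB$ is coercive on $H^{-1/2}$ for some $b>0$. Otherwise there are $p_i$ with $\Lambda_1^{-1}(p_i,p_i)=1$ and
\[
1+H(p_i,p_i)+iB(p_i,p_i)\le1/i.
\]
By compactness of $H$ and $B$, a weak accumulation point $p$ satisfies $B(p,p)=0$ and $1+H(p,p)\le0$. Then $p$ is supported in $\Gamma_c$ and $G(p,p)\le1+H(p,p)\le0$. So $p=0$, which contradicts $1+H(p,p)\le0$.

3) Put $S=\widetilde G^{-1}$. The symmetric operator $S-\Lambda_1=-\Lambda_1(H+bB)S$ maps $H^{1/2}$ into every $H^m$. Hence $T=S-\Lambda$ has a smooth kernel. By duality, the two sides of (\ref{same}) are the suprema of $2\langle p,y\rangle-G(p,p)$ and of $2\langle p,y\rangle-\widetilde G(p,p)$ over $p\in H^{-1/2}$ supported in $\Gamma_c$. These coincide.
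\end{proof}

Put $f=Sw^0$, which is smooth, and for $w\ge0$ on $\Gamma_c$ define
\[
E(w)=\tfrac12S(w,w)-\langle f,w\rangle+\int_{\Gamma_c}j(s,w(s))\,ds.
\]
Applying (\ref{same}) to $y-w^0$ gives a constant $c_0$ with
\begin{equation}\label{equiv}
\Pi(u[y])=c_0+\min\{E(w):w=y\mbox{ on }\Gamma_c\}.
\end{equation}
It therefore suffices to minimize $E$. The values of $w$ outside $\Gamma_c$ are auxiliary variables.

A quadratic form is submodular if its kernel is nonpositive off the diagonal. The kernel $-J_\T+T$ of $S$ may fail this test at long range. The next lemma repairs this by using up part of the singularity of $J$ at short range.

\begin{lemma}\label{rank}
Let the material be cooperative. There are $A>0$ and an orthogonal projection $P$ in $L^2(\T)$ of finite rank $r$ such that, for all sufficiently small $\rho>0$, the kernel $J_\rho=\min\{J_\T,\rho^{-n-1}\}$ satisfies
\begin{equation}\label{sign}
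-J_\rho(x-x')+T(x,x')+AP(x,x')\le0\qquad(x\ne x').
\end{equation}
\end{lemma}

\begin{proof}
Let $A=\max\{1,\sup T\}$. Since $J_\T(x)\ge c|x|^{-n-1}$, there is a power of two $\delta\le\frac12$ with $J_\T(x)\ge A\delta^{-n}$ for $0<|x|_\infty\le\delta$. Divide $\T$ into cubes of side $\delta$. Let $Pw$ be the function of cube averages of $w$, minus the average of $w$ over $\T$. This is an orthogonal projection of rank $r=\delta^{-n}-1$. Its kernel is $\delta^{-n}-1$ if $x,x'$ lie in the same cube, and $-1$ otherwise. In the second case the left side of (\ref{sign}) is at most $T-A\le0$. In the first it is at most $-J_\rho+A\delta^{-n}$, which is nonpositive as soon as $\rho^{-n-1}\ge A\delta^{-n}$.
\end{proof}

\begin{remark}
We have $E(w)=\min_z\big(E(w)+\frac A2\|Pw-z\|^2\big)$, where $z$ runs over the range of $P$. By Lemma \ref{rank} the bracket is submodular in $w$, for every $z$ and every law. The sign of the correction is essential. The form $S(w,w)-A(\int w)^2$ is submodular too, but that correction leads to a maximum over the auxiliary variable, which cannot in general be exchanged with the minimum over $w$.
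\end{remark}

\section{Elements of the algorithm}\label{elements}
In this section the material is cooperative, $j$ is a law with bound $L$, and $0<\epsilon<1$.

\subsection{Discrete energy}
We need a discretization which preserves (\ref{sign}). Let $\eta$ be the largest power of two with $\eta\le c_1\epsilon/L^4$, where $c_1>0$ is a small constant, and put
\[
\ell=\eta^2,\qquad\rho=\eta^3,\qquad h=\eta^5.
\]
Divide $\T$ into cells $Q$ of side $h$. Let $X$ be the set of functions which are constant on each cell, have values in $h\mathbb Z\cap[-1/\eta,1/\eta]$, and are nonnegative on $\Gamma^\ell=[-\frac14-\ell,\frac14+\ell]^n$. Define $\Lambda_\rho$ by (\ref{jump}) with $J_\rho$ in place of $J_\T$, and $E_h$ like $E$ with $\Lambda_\rho$ in place of $\Lambda$. Let $\varphi$ be the uniform probability density on $[-\ell/2,\ell/2]^n$. For $v\in X$ the function $\varphi*v$ is continuous, multilinear on each cell, and nonnegative on $\Gamma_c$.

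\begin{lemma}\label{discrete}
There is $C_0$ such that the following holds if $c_1$ is small enough.
\begin{enumerate}
\item[(i)] If $v\in X$ and $E_h(v)\le1$, then $\|v\|\le C_0L$, $\|\varphi*v-v\|\le\epsilon$, and $E(\varphi*v)\le E_h(v)+\epsilon/3$.
\item[(ii)] $\min_XE_h\le\min E+\epsilon/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The symbol of $\Lambda_\rho$ is $N_\rho(k)=\int_\T(1-\cos2\pi k\cdot x)J_\rho(x)\,dx$. Since $J_\T$ is comparable to $|x|^{-n-1}$ and $J_\rho=J_\T$ for $|x|\ge C\rho$,
\begin{equation}\label{symbols}
c\min\{|k|,1/\rho\}\le N_\rho(k)\le C/\rho,\qquad0\le N(2\pi k)-N_\rho(k)\le C\rho|k|^2.
\end{equation}
For small $\rho$ we have
\begin{equation}\label{coercive}
\Lambda_\rho(v,v)+T(v,v)\ge c\big(\Lambda_\rho(v,v)+\|v\|^2\big).
\end{equation}
If not, there are $\rho_i\to0$ and $v_i$ with $\Lambda_{\rho_i}(v_i,v_i)+\|v_i\|^2=1$ for which the left side has nonpositive limit. By (\ref{symbols}) a subsequence converges in $L^2$ to some $v$. Fatou's lemma gives $S(v,v)\le0$, so $v=0$. But then the left side tends to $1$.

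Write $E=\frac12\Lambda+E'$ and $E_h=\frac12\Lambda_\rho+E'$. For $w,w'$ nonnegative on $\Gamma_c$ and of norm at most $CL$, Definition \ref{deflaw} gives
\begin{equation}\label{lip}
|E'(w)-E'(w')|\le CL^2\|w-w'\|.
\end{equation}

2) Let $E_h(v)\le1$. By (\ref{coercive}) and the lower bound on $j$, we get $\Lambda_\rho(v,v)+\|v\|^2\le CL^2$. The symbol $m(k)$ of convolution with $\varphi$ satisfies $|m|\le\min\{1,C/(\ell|k|)\}$ and $|1-m|\le C\min\{1,\ell|k|\}$. Using (\ref{symbols}) and $\rho\le\ell$,
\[
(N(2\pi k)-N_\rho)m^2\le C\rho\min\{|k|^2,\ell^{-2}\}\le C\frac\rho\ell N_\rho,\qquad(1-m)^2\le C\ell N_\rho.
\]
Thus $w=\varphi*v$ satisfies $\Lambda(w,w)\le\Lambda_\rho(v,v)+CL^2\eta$ and $\|w-v\|\le CL\eta$. With (\ref{lip}) this proves (i).

3) Let $w^*$ minimize $E$. As $E(w^*)\le E(0)=0$, we have $\|w^*\|_{H^{1/2}}\le CL$. Fix a smooth vector field $Y$ on $\T$ with $Y(x)=-4x$ near $\Gamma_c$. The diffeomorphism $x\mapsto x+\ell Y(x)$ maps $\Gamma^\ell$ into $\Gamma_c$, so $w_1(x)=w^*(x+\ell Y(x))$ is nonnegative on $\Gamma^\ell$. A change of variables in (\ref{jump}), with $|\nabla J_\T(x)|\le CJ_\T(x)/|x|$, gives $\Lambda(w_1,w_1)\le(1+C\ell)\Lambda(w^*,w^*)$. Interpolation between $L^2$ and $H^1$ gives $\|w_1-w^*\|\le CL\sqrt\ell$.

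Truncate $w_1$ at $\pm1/\eta$ to obtain $w_2$. This does not increase (\ref{jump}), and since $H^{1/2}\subset L^4$, we have $\|w_2-w_1\|\le\eta\|w_1\|_{L^4}^2\le CL^2\eta$. Finally, round the cell averages of $w_2$ down to $h\mathbb Z$. The result $v$ lies in $X$, and $\|v-w_2\|\le CL\sqrt h$. By (\ref{symbols}),
\[
\Lambda_\rho(v,v)^{1/2}\le\Lambda(w_2,w_2)^{1/2}+CL\sqrt{h/\rho}.
\]
Together with (\ref{lip}) these estimates give $E_h(v)\le E(w^*)+CL^4\eta$, which proves (ii).
\end{proof}

\subsection{Minimum cuts}
Identify the range of $P$ isometrically with $\R^r$, and for $z\in\R^r$ put
\begin{equation}\label{inner}
F(z)=\min_{v\in X}\Big(E_h(v)+\frac A2\|Pv-z\|^2\Big).
\end{equation}

\begin{lemma}[Compare {\rm\cite{picard,ishikawa}}]\label{cut}
The value $F(z)$ and a minimizer $v(z)$ are obtained from one minimum cut in a directed graph with $O(\eta^{-5n-6})$ vertices.
\end{lemma}

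\begin{proof}
In terms of the cell values $v_Q$, the objective is a sum of functions of a single $v_Q$ and of terms $s_{QQ'}v_Qv_{Q'}$ with $Q\ne Q'$. Here $s_{QQ'}$ is the integral of the left side of (\ref{sign}) over $Q\times Q'$, so $s_{QQ'}\le0$. Write $v_Q=-1/\eta+h\sum_ix_{Qi}$ with $2\eta^{-6}$ binary variables $x_{Q1}\ge x_{Q2}\ge\cdots$. On such chains every function of $v_Q$ is affine in the $x_{Qi}$. Because $-xx'=x(1-x')-x$, the objective becomes an affine function plus a nonnegative combination of terms $x(1-x')$. Up to a constant, this is the capacity of a cut in a graph with one vertex per variable, a source and a sink. Arcs of infinite capacity enforce the order of the chains and the constraints $v_Q\ge0$ on $\Gamma^\ell$.
\end{proof}

\subsection{Statement of the algorithm}
It remains to search for $z$. Algorithm \ref{algo} does this by subdivision.

\begin{algorithm}
\caption{Global minimization of (\ref{program}).}\label{algo}
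\begin{algorithmic}[1]
\STATE {\bf Initialize.} Let the list of cubes consist of $[-C_0L,C_0L]^r$. Put $\bar v=0$.
\STATE {\bf Cut.} At the center $z$ of each listed cube compute $F(z)$ and $v(z)$. Replace $\bar v$ by $v(z)$ whenever this lowers $E_h(\bar v)$.
\STATE {\bf Stopping test.} Let $\sigma$ be the common side of the listed cubes and $\Delta=Ar\sigma^2/8$. If $\Delta\le\epsilon/3$, return $y=(\varphi*\bar v)|_{\Gamma_c}$.
\STATE {\bf Prune and refine.} Discard the cubes whose center has $F(z)>E_h(\bar v)+\Delta$. Split each remaining cube into $2^r$ equal cubes, and go to step 2.
\end{algorithmic}
\end{algorithm}

\section{Main complexity result}\label{mainresult}
We count arithmetic operations and take as given the cell integrals of $J_\rho$, $T$, $f$, and of $j(\cdot,t)$ for grid values $t$. Finite precision is discussed in Section \ref{practical}.

\begin{theorem}\label{main}
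Let $\Gamma_c$ be an interior patch and let the material be cooperative. There are constants $r$ and $C$, depending only on the specimen and the load, with the following property. For every law with bound $L$ and every $\epsilon\in(0,1)$, Algorithm \ref{algo} returns an $\epsilon$-solution after at most
\[
C(L^2/\epsilon)^{r/2}
\]
minimum cuts, each in a graph with at most $C(L^4/\epsilon)^{5n+6}$ vertices. Its running time is therefore polynomial in $L$ and $1/\epsilon$.

Suppose in addition that a minimizer $u^*$ and some $\gamma>0$ satisfy
\begin{equation}\label{growth}
\Pi(u)\ge\Pi(u^*)+\gamma\,a(u-u^*,u-u^*)\quad\mbox{for all feasible }u.
\end{equation}
Then the number of cuts is $O(\log(2/\epsilon))$, with a constant depending also on $L$ and $\gamma$. In this case the degree of the polynomial in $1/\epsilon$ does not depend on the specimen.
\end{theorem}

\begin{proof}
1) Let $v^*$ minimize $E_h$ on $X$, and put $z^*=Pv^*$. Since $E_h(v^*)\le E_h(0)=0$, Lemma \ref{discrete}(i) places $z^*$ in the initial cube. For every $z$,
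\[
E_h(v(z))\le F(z)\le E_h(v^*)+\frac A2\|z-z^*\|^2.
\]
So the center of a listed cube containing $z^*$ has $F(z)\le E_h(v^*)+\Delta$. Such a cube is never discarded, and after each pass through step 2,
\begin{equation}\label{gap}
E_h(\bar v)\le E_h(v^*)+\Delta.
\end{equation}
At termination Lemma \ref{discrete} gives $E(\varphi*\bar v)\le\min E+\epsilon$. By (\ref{equiv}), $y$ is an $\epsilon$-solution.

2) The side $\sigma$ is halved in each pass, starting from $2C_0L$ and ending at order $\sqrt\epsilon$. Even without pruning, at most $C(L/\sqrt\epsilon)^r$ centers are visited. The size of the graphs is given by Lemma \ref{cut}.

3) Assume (\ref{growth}), and let $w^*$ attain the minimum in (\ref{equiv}) for $y=u_d^*$. Given a feasible $w$, let $y=w|_{\Gamma_c}$ and let $\hat w$ attain the minimum in (\ref{equiv}) for this $y$. Then $E(w)=E(\hat w)+\frac12S(w-\hat w,w-\hat w)$. Moreover, $\hat w-w^*$ and $u[y]-u^*$ are the two minimal extensions of $y-u_d^*$ in (\ref{same}), so their energies agree. Hence (\ref{growth}) implies
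\[
E(w)\ge E(w^*)+\gamma'\|w-w^*\|^2
\]
for some $\gamma'>0$.

Consider a center $z$ which survives step 4 in a pass with $\epsilon/3<\Delta\le\frac12$, and put $v=v(z)$ and $w=\varphi*v$. By (\ref{gap}), $F(z)\le E_h(v^*)+2\Delta$. It follows that $\frac A2\|Pv-z\|^2\le2\Delta$ and $E_h(v)\le E_h(v^*)+2\Delta\le1$. Lemma \ref{discrete} gives $E(w)\le E(w^*)+4\Delta$ and $\|w-v\|\le3\Delta$. Therefore $\|z-Pw^*\|=O(\sqrt\Delta)=O(\sigma)$, and only a bounded number of cubes survive this pass. The passes with $\Delta>\frac12$ cost an amount independent of $\epsilon$, and there are $O(\log(2/\epsilon))$ others.
\end{proof}

\section{Practical aspects of the algorithm}\label{practical}
\subsection{Precision}
Exact data are not needed. The objective in (\ref{inner}) has polynomially many terms, and its variables are bounded by $1/\eta$. Compute its coefficients up to a sufficiently high fixed power of $\eta$, and reset to zero any $s_{QQ'}$ which has become positive. This changes the objective uniformly by an arbitrarily small fixed fraction of $\epsilon$. The proof above is unchanged once the threshold in step 4 is increased by twice this error and the tolerances are tightened accordingly. The algorithm is thus polynomial in the bit model whenever its data can be computed to accuracy $\eta'$ in time polynomial in $1/\eta'$.

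\subsection{Elastic data}
The functions $J,T,f$ do not depend on the law. The kernel $J$ comes from the one-dimensional problem (\ref{symbol}). To obtain $T$, truncate the smooth kernel $H+bB$ of Lemma \ref{reduction} to frequencies at most $M$, and invert the resulting matrix. The truncation error decays faster than any power of $M$. The entries needed, and likewise $w^0$, come from linear elastic problems for the specimen. So the requirement above is met whenever these linear problems can be solved at an algebraic rate of convergence. We have not optimized any exponent, and make no claim about speed in practice.

\section{Intrinsic difficulty for anisotropic materials}\label{anisotropic}
We first show that frustrated materials exist.

\begin{example}
Let $d=3$, $0<\alpha<1$, and consider the orthotropic material with
\[
\mathbf C\varepsilon:\varepsilon=\alpha(\varepsilon_{11}^2+\varepsilon_{22}^2)+\varepsilon_{33}^2+\varepsilon_{12}^2+\varepsilon_{13}^2+\varepsilon_{23}^2.
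\]
For $\xi=(1,0)$ test (\ref{symbol}) with $U=(iD,0,1)e^{-x_3/D}$ and $D=\alpha^{-1/4}$. All shear strains vanish, and the energy is $(\alpha D^2+D^{-2})D/2=\alpha^{1/4}$. By symmetry $N(0,1)=N(1,0)\le\alpha^{1/4}$.

For $\xi=(1,1)$ put $W=U_1+U_2$. The energy $\mathcal E$ of any $U$ is at least
\[
\int_0^\infty\Big(|U_3'|^2+\tfrac14|W|^2+\tfrac18|W'+2iU_3|^2\Big)dx_3.
\]
Fix $\psi\in C_c^\infty(0,1)$ with integral one. The identity $2i\int U_3\psi=\int(W'+2iU_3)\psi+\int W\psi'$ bounds $|\int U_3\psi|$ by an absolute multiple of $\sqrt{\mathcal E}$. Also $|U_3(0)-\int U_3\psi|\le\sqrt{\mathcal E}$. Hence $N(1,1)$ has a positive lower bound independent of $\alpha$. For small $\alpha$ we get $N(1,1)>N(1,0)+N(0,1)$, so $N$ is not convex. \hfill$\square$
\end{example}

\begin{theorem}\label{hard}
Let $d=3$, let $\Gamma_c$ be an interior patch, and let the material be frustrated. There is a fixed load for which, unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\epsilon$-solution in time polynomial in $L$, $1/\epsilon$ and the length of the description of the law. This holds already for laws which are piecewise constant in $s$ and are minima of two convex quadratics in $t$.
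\end{theorem}

The proof uses a stiff linear adhesive to expose the sign of $J$. Let $G_\lambda=(S+\lambda1_{\Gamma_c})^{-1}$ and $\Gamma_0=[-\frac18,\frac18]^2$.

\begin{lemma}\label{green}
For large $\lambda$ we have $\|G_\lambda q\|_\infty\le C\lambda\|q\|_\infty$. On $\Gamma_0\times\Gamma_0$ the operator $G_\lambda$ has a kernel which is nonnegative for $|x-x'|\le c/\lambda$ and satisfies
\begin{equation}\label{far}
\lambda^2G_\lambda(x,x')=J(x-x')+O\big(1+\lambda^{-1}|x-x'|^{-4}\big).
\end{equation}
\end{lemma}

\begin{proof}
1) We use a standard estimate, see \cite[Chapter VI, \S4]{stein}. If a symbol on $\R^2\setminus\{0\}$ satisfies $|\partial^\nu m(\xi)|\le C_\nu|\xi|^{b-|\nu|}$ for all $\nu$, with $b>-2$, then its kernel is $O(|x|^{-2-b})$ away from the origin. Let $k_\lambda(x)=\lambda k_1(\lambda x)$ be the kernel of $1/(N+\lambda)$ on $\R^2$, and write
\[
\frac1{1+N}=1-N+\frac{N^2}{1+N}=\frac1N-\frac1{N(1+N)}.
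\]
The two remainders satisfy the estimate with $b=2$ and $b=-3/2$. Away from the origin the kernel of $-N$ is $J$. In polar coordinates one finds that the kernel of $1/N$ is $1/(2\pi N(x^\perp))$. Hence
\begin{equation}\label{k1}
k_1(x)=J(x)+O(|x|^{-4}),\qquad k_1(x)=\frac1{2\pi N(x^\perp)}+O(|x|^{-1/2}).
\end{equation}
In particular $k_1\in L^1$.

2) For bounded $q$ supported in $\Gamma_0$ let $v=(\Lambda+\lambda)^{-1}q$, the periodization of $k_\lambda*q$. By (\ref{k1}), $\|v\|_{L^1}\le C\lambda^{-1}\|q\|_{L^1}$, and $|v|\le C\lambda^{-2}\|q\|_{L^1}$ outside $\Gamma_c$. Therefore $(S+\lambda1_{\Gamma_c})v=q+e$, where $e=Tv-\lambda1_{\T\setminus\Gamma_c}v$ satisfies $\|e\|_\infty\le C\lambda^{-1}\|q\|_{L^1}$. For a second function $q'$, with the corresponding $v'$ and $e'$,
\[
G_\lambda(q,q')=\langle v,q'\rangle-\langle e,v'\rangle+G_\lambda(e,e').
\]
Since $G_\lambda$ is bounded on $L^2$ uniformly in $\lambda$, the last two terms are $O(\lambda^{-2}\|q\|_{L^1}\|q'\|_{L^1})$. The periodic images of $k_\lambda$ contribute the same order. Thus $G_\lambda(x,x')=k_\lambda(x-x')+O(\lambda^{-2})$ on $\Gamma_0\times\Gamma_0$, and both assertions on the kernel follow from (\ref{k1}).

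3) For any bounded $q$, the function $v=G_\lambda q$ has $H^{1/2}$ norm, and hence $L^4$ norm, at most $C\|q\|_\infty$. So $\Lambda v=q-Tv-\lambda1_{\Gamma_c}v$ has $L^4$ norm at most $C\lambda\|q\|_\infty$. The kernel of $\Lambda_1^{-1}$ is $O(1/|x|)$ and lies in $L^{4/3}$. This gives the uniform bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We reduce from the maximum cut problem for simple graphs, which is NP-hard \cite{gjs}. The relation between cuts and spin systems is classical \cite{barahona}. The point here is to realize an arbitrary graph with the one kernel at our disposal.

1) \emph{Load and law.} Choose a smooth $u^0\in V$ equal to $(0,0,1)$ near $\Gamma_c$, and put $g=a(u^0,\cdot)$. We may take $w^0=1$. Up to its value at $t=0$, the law will be
\[
j(s,t)=\frac\lambda2(t-1)^2-\kappa(s)|t-1|=\min_{\tau=\pm1}\Big(\frac\lambda2(t-1)^2-\kappa(s)\tau(t-1)\Big),
\]
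where $0\le\kappa\le\lambda^{-2}$ is supported in $\Gamma_0$. It has bound $L=2\lambda$. For a fixed selection $\tau:\Gamma_c\to\{\pm1\}$ the energy is a convex quadratic in $w$, minimized by $w=1+G_\lambda(\kappa\tau)$. This function is nonnegative by Lemma \ref{green}. Up to a constant independent of $\tau$, the minimal value is $-\frac12G_\lambda(\kappa\tau,\kappa\tau)$, or equivalently
\begin{equation}\label{ising}
\iint_{\tau(x)\ne\tau(x')}G_\lambda(x,x')\kappa(x)\kappa(x')\,dx\,dx'.
\end{equation}
Consequently, if $y$ is an $\epsilon$-solution, then the selection equal to $1$ where $y\ge1$ and to $-1$ elsewhere minimizes (\ref{ising}) up to $\epsilon$.

2) \emph{Sites.} Since $N>0$, the kernel $J$ also takes positive values. Fix rational vectors $\omega_\pm$ with $J(\omega_+)>0>J(\omega_-)$. They are linearly independent. Let a graph with vertices $1,\dots,M$ be given, where $M$ is large, and put
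\[
\beta=M^{-10},\qquad\vartheta=M^{-47},\qquad\lambda=M^{69}.
\]
For $i\in\{1,\dots,M\}$ and $t\in\vartheta\mathbb Z\cap[0,M^6]$, the \emph{site} $(t,i)$ is the square of side $M^{-70}$ centered at $\beta(t\omega_++i\omega_-)$. The sites are disjoint and lie in $\Gamma_0$. Those with the same $i$ form \emph{row} $i$.

Number the edges $1,2,\dots$. If edge $e$ joins $i<i'$, give the site $(eM^4,i)$ the mass $(i'-i)^3$ and the site $(eM^4,i')$ the mass $1$. Call these sites heavy. All other sites are light and have mass $M^{-60}$. The total heavy mass is at most $M^5$, and the total light mass is at most $2M^{-6}$. Let $\mu$ be the measure which spreads each mass uniformly over its site, and let $\kappa$ be its density times $\kappa_0=M^{-143}\lambda^{-2}$. Then $\kappa\le\lambda^{-2}$, and the law has a description of polynomial length.

With $k=\beta^3\lambda^2G_\lambda$, the expression (\ref{ising}) equals $\kappa_0^2\beta^{-3}\lambda^{-2}\Psi(\tau)$, where
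\[
\Psi(\tau)=\iint_{\tau(x)\ne\tau(x')}k(x,x')\,d\mu(x)\,d\mu(x').
\]
We choose $\epsilon=\kappa_0^2\beta^{-3}\lambda^{-2}/M$. An $\epsilon$-solution then yields $\tau$ with $\Psi(\tau)\le\min\Psi+1/M$.

3) \emph{Interactions.} By Lemma \ref{green}, $k\ge0$ within a site. For points in distinct sites $(t,i)$ and $(t',i')$, put $\xi=(t-t')\omega_++(i-i')\omega_-$. Then $c\vartheta\le|\xi|\le CM^6$, and (\ref{far}) gives
\begin{equation}\label{interaction}
k=J(\xi)+O\big(M^{-30}+M^{-59}|\xi|^{-4}\big)=J(\xi)+O\big(M^{-12}|\xi|^{-3}\big).
\end{equation}
Split $\Psi=\Psi_{\rm in}+\Psi_{\rm out}$ into the contributions of pairs in the same row and in different rows. Within a row $k\ge0$, and between neighboring sites $k\ge c\vartheta^{-3}$. Choose independently a uniform random point in each site. Let $D$ be the sum, over all pairs of neighbors in a row, of the probability that $\tau$ differs at their two points. Then
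\begin{equation}\label{inout}
\Psi_{\rm in}(\tau)\ge cM^{-120}\vartheta^{-3}D=cM^{21}D,\qquad|\Psi_{\rm out}(\tau)|\le CM^{10},
\end{equation}
where the second estimate uses $|k|\le C$ between different rows.

If $\tau$ is constant on each row, it defines a cut of the graph, and $\Psi_{\rm in}(\tau)=0$. In $\Psi_{\rm out}$, the two heavy sites of a cut edge contribute $2J(\omega_-)+O(M^{-12})$. Heavy sites of different edges have $|\xi|\ge cM^4$ and contribute $O(M^{-2})$ in total. Pairs involving a light site contribute $O(M^{-1})$ in total. Thus
\begin{equation}\label{maxcut}
\Psi(\tau)=-2|J(\omega_-)|\cdot\#\{\mbox{cut edges}\}+O(1/M).
\end{equation}

4) \emph{Reading off the cut.} Let $\Psi(\tau)\le\min\Psi+1/M$. As $\Psi(1)=0$, (\ref{inout}) gives $D\le CM^{-11}$. In each row, $\tau$ takes the same value at all the random points with probability at least $1-D$. By independence, there is a sign for the row with which $\tau$ agrees on a fraction at least $1-2D$ of every site of the row. Let $\hat\tau$ be the selection given by these signs. Then $|\Psi_{\rm out}(\tau)-\Psi_{\rm out}(\hat\tau)|\le CM^{10}D=O(1/M)$. Since $\Psi_{\rm in}(\tau)\ge0$, we obtain $\Psi(\hat\tau)\le\min\Psi+O(1/M)$. By (\ref{maxcut}), $\hat\tau$ defines a maximum cut for large $M$.

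Each sign is computed from $y$ in polynomial time, by estimating to within $1/4$ the fraction of one site on which $y\ge1$. Since $L$ and $1/\epsilon$ are polynomial in $M$, the theorem follows.
\end{proof}

\section{The plane benchmark problem}\label{benchmark}
We now drop the hypothesis of an interior patch. Let $\Omega\subset\R^2$ be a polygon, let $\mathbf C$ be merely measurable, and let $\Gamma_c$ be a boundary segment, which may end in corners or touch $\Gamma_u$. Let $V_h\subset V$ be the piecewise linear finite element space on a quasi-uniform, shape regular mesh of size $h$ which resolves $\Gamma_u$ and $\Gamma_c$. Let $s_1,\dots,s_p$ be the nodes of $\overline\Gamma_c\setminus\overline\Gamma_u$ in their natural order, and $c_\nu$ the trapezoidal weights. The discrete problem of \cite{dgno} is
\begin{equation}\label{fe}
\min\Big\{\tfrac12a(v,v)-\langle g,v\rangle+\sum_{\nu=1}^pc_\nu j(s_\nu,v_2(s_\nu)):\ v\in V_h,\ v_2(s_\nu)\ge0\mbox{ for all }\nu\Big\}.
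\end{equation}
Eliminating all unknowns except $y_\nu=v_2(s_\nu)$ leaves $\frac12y^\top S_hy+\sum_\nu\psi_\nu(y_\nu)$, up to a constant. Here $S_h$ is a Schur complement of the stiffness matrix, and $ch|y|^2\le y^\top S_hy\le C|y|^2$. Let $S^k$ be the block of $S_h$ with rows $\nu\le k$ and columns $\nu>k$. The next lemma is a variant of the low rank estimates for hierarchical matrices in \cite{bh,fmp}, and uses their method of proof.

\begin{lemma}\label{lowrank}
For all $k$, all integers $q\ge1$ and $h\le\frac12$, the matrix $S^k$ lies within $C2^{-q}\log(1/h)$, in operator norm, of a matrix of rank at most $Cq^2\log(1/h)$.
\end{lemma}

\begin{proof}
1) Let $y$ be supported on the indices $\nu>k$, and let $v\in V_h$ be its extension of least energy. Then $\|v\|_{H^1}\le C|y|$, and $v$ is $a$-orthogonal to every element of $V_h$ whose second component vanishes at all $s_\nu$. If $\phi_\nu$ is the hat function at $s_\nu$, then
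\begin{equation}\label{reaction}
|(S_hy)_\nu|=|a(v,(0,\phi_\nu))|\le C\|\nabla v\|_{L^2(\operatorname{supp}\phi_\nu)}.
\end{equation}
It suffices to show $|S^ky|\le C2^{-q}\log(1/h)|y|$ for all $y$ satisfying $O(q^2\log(1/h))$ linear conditions.

2) Fix a small constant $\theta>0$. Consider a disc $B(x,R)$ with $R\ge qh/\theta$ such that $B(x,2R)$ contains no $s_\nu$ with $\nu>k$. Put $t=R/q$ and $D_i=\Omega\cap B(x,R+it)$ for $0\le i\le q$. Take an auxiliary quasi-uniform triangulation of $\Omega$ of size $\theta t$, and require $v$ to have mean zero on each of its triangles meeting $D_q$. These are $O(q^2)$ conditions.

For $i<q$, let $\zeta$ be a cutoff equal to $1$ on $D_i$ and to $0$ outside $B(x,R+it+t/2)$, with derivatives of order $m$ bounded by $Ct^{-m}$. Let $D'$ be the union of the finite elements meeting its support. If $\theta$ is small, the auxiliary triangles meeting $D'$ lie in $D_{i+1}$. Poincar\'e's inequality gives $\|v\|_{L^2(D')}\le C\theta t\|\nabla v\|_{L^2(D_{i+1})}$. The nodal interpolant $I_h(\zeta^2v)$ is $a$-orthogonal to $v$, and
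\[
\|\nabla(\zeta^2v-I_h(\zeta^2v))\|_{L^2}\le Ch\big(t^{-1}\|\nabla v\|_{L^2(D')}+t^{-2}\|v\|_{L^2(D')}\big).
\]
Since $h\le\theta t$, it follows that $|a(v,\zeta^2v)|\le C\theta\|\nabla v\|^2_{L^2(D_{i+1})}$. By the product rule the same bound holds for $|a(\zeta v,\zeta v)-a(v,\zeta^2v)|$. Korn's inequality for $\zeta v\in V$ now yields
\[
\|\nabla v\|^2_{L^2(D_i)}\le Ca(\zeta v,\zeta v)\le C\theta\|\nabla v\|^2_{L^2(D_{i+1})}\le\tfrac14\|\nabla v\|^2_{L^2(D_{i+1})},
\]
once $\theta$ is fixed small enough. Hence $\|\nabla v\|_{L^2(D_0)}\le C2^{-q}|y|$.

3) For the $O(q)$ nodes with $\nu\le k$ within distance $2qh/\theta$ of $s_{k+1}$, impose $(S_hy)_\nu=0$. Group the other nodes with $\nu\le k$ according to their distance from $s_{k+1}$, into $O(\log(1/h))$ dyadic ranges $[b,2b]$. The hat functions of one group are supported in the disc of radius $3b/5$ centered on the contact line at distance $3b/2$ from $s_{k+1}$. Step 2 applies to this disc. Summing the squares of (\ref{reaction}) completes the proof.
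\end{proof}

\begin{theorem}\label{plane}
For every law with bound $L$ and all $h,\epsilon\in(0,\frac12]$, a feasible point of (\ref{fe}) whose energy is within $\epsilon$ of the global minimum can be computed in
\[
\exp\Big(C\log^4\frac L{h\epsilon}\Big)
\]
arithmetic operations and evaluations of $j$.
\end{theorem}

\begin{proof}
We use dynamic programming with a trimmed state space, as in \cite{ik}. Put $Z=L/(h\epsilon)$. The minimizer $y$ is bounded by a power of $Z$, and so is the Lipschitz constant of the energy on such a ball. At a loss of $\epsilon/2$ we may therefore restrict each $y_\nu$ to a grid $Y\subset[0,\infty)$ of $Z^{O(1)}$ values, with $|y|\le B=Z^{O(1)}$ on $Y^p$.

A partial assignment $y'\in Y^k$ has an internal cost, consisting of the terms of the energy which involve only the first $k$ variables. It interacts with a completion $y''\in Y^{p-k}$ only through $b(y')^\top y''$, where $b(y')=(S^k)^\top y'$. Put $\epsilon'=\epsilon/(2pB)$. At stage $k$, extend each assignment retained at stage $k-1$ by each value in $Y$. Scan these candidates in order of increasing internal cost, and retain a candidate if its vector $b$ is at distance more than $\epsilon'$ from those already retained at this stage.

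A discarded candidate can be replaced by a retained one at a loss of at most $\epsilon'B$, whatever the completion. After $p$ stages the best retained assignment is thus within $p\epsilon'B=\epsilon/2$ of the minimum over $Y^p$.

By Lemma \ref{lowrank} with $q=O(\log Z)$, all vectors $b(y')$ at stage $k$ lie within $\epsilon'/4$ of a ball of radius $CB$ in a subspace of dimension $O(\log^3Z)$. The retained vectors are $\epsilon'$-separated, so their number is at most $(CB/\epsilon')^{O(\log^3Z)}=\exp(O(\log^4Z))$. The work is polynomial in this number and in $Z$.
\end{proof}

\section*{Conclusion}
For a contact zone inside a flat face, the choice among the teeth of an adhesive law causes no intrinsic combinatorial difficulty in plane elasticity or in isotropic three-dimensional elasticity. Apart from a fixed number of coarse parameters, it is settled by a minimum cut. The difficulty suggested in \cite{dgno} does occur in three dimensions when the half-space stiffness is a nonconvex function of the wave vector. Our results leave open the convex symbols with a point of zero curvature, and whether polynomial time can be achieved when the contact zone reaches a corner or an edge of the body.

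\begin{thebibliography}{99}
\bibitem{bach} F. Bach, Submodular functions: from discrete to continuous domains, Math. Program. 175 (2019), 419--459.
\bibitem{barahona} F. Barahona, On the computational complexity of Ising spin glass models, J. Phys. A 15 (1982), 3241--3253.
\bibitem{bh} M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003), 1--28.
\bibitem{dgno} M.N. Dao, J. Gwinner, D. Noll, N. Ovcharova, Nonconvex bundle method with application to a delamination problem, arXiv:1401.6807.
\bibitem{fmp} M. Faustmann, J.M. Melenk, D. Praetorius, $\mathcal H$-matrix approximability of the inverses of FEM matrices, Numer. Math. 131 (2015), 615--642.
\bibitem{gjs} M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976), 237--267.
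\bibitem{han} W. Han, F. Feng, F. Wang, J. Huang, Numerical analysis of variational-hemivariational inequalities with applications in contact mechanics, arXiv:2503.05138.
\bibitem{hmp} J. Haslinger, M. Miettinen, P.D. Panagiotopoulos, Finite Element Method for Hemivariational Inequalities, Kluwer, 1999.
\bibitem{ik} O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975), 463--468.
\bibitem{ishikawa} H. Ishikawa, Exact optimization for Markov random fields with convex priors, IEEE Trans. Pattern Anal. Mach. Intell. 25 (2003), 1333--1336.
\bibitem{mmlv} M.M. M\"akel\"a, M. Miettinen, L. Luk\v san, J. Vl\v cek, Comparing nonsmooth nonconvex bundle methods in solving hemivariational inequalities, J. Global Optim. 14 (1999), 117--135.
\bibitem{mclean} W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.
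\bibitem{ob} N. Ovcharova, L. Banz, On the coupling of regularization techniques and the boundary element method for a hemivariational inequality modelling a delamination problem, arXiv:1510.06343.
\bibitem{og} N. Ovcharova, J. Gwinner, A study of regularization techniques of nondifferentiable optimization in view of application to hemivariational inequalities, J. Optim. Theory Appl. 162 (2014), 754--778.
\bibitem{pmr} C.G. Panagiotopoulos, V. Manti\v c, T. Roub\'\i\v cek, BEM solution of delamination problems using an interface damage and plasticity model, arXiv:1212.2611.
\bibitem{picard} J.C. Picard, H.D. Ratliff, Minimum cuts and related problems, Networks 5 (1975), 357--370.
\bibitem{rs} A. R\"uland, W. Shi, Higher regularity for the Signorini problem for the homogeneous, isotropic Lam\'e system, arXiv:2101.00439.
\bibitem{stein} E.M. Stein, Harmonic Analysis, Princeton University Press, 1993.
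\bibitem{topkis} D.M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978), 305--321.
\bibitem{vavasis} S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, Math. Program. 57 (1992), 279--311.
\bibitem{willis} J.R. Willis, Hertzian contact of anisotropic bodies, J. Mech. Phys. Solids 14 (1966), 163--176.
\end{thebibliography}

\end{document}
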